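\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Periodicity of the Optimal Strategy against Hedge\\ in General Rational Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the optimal play against the Hedge algorithm is periodic in rational games of arbitrary size. Guo and Mu proved periodicity for $2\times2$ zero-sum games and conjectured an extension to larger games. First, we prove that in every rational game, zero-sum or not, there is an exactly optimal play that spends almost all of its stages repeating cycles, as soon as the horizon $T$ exceeds a polynomial in the inverse learning rate $1/\eta$. Nothing is assumed about equilibria or dominance, and the degree of the polynomial depends only on the number of the learner's actions. Then, we prove that no single degree serves all games. For each schedule $\eta=\zeta T^{-\alpha}$ with $0<\alpha\le1/2$, including the standard tuning, we construct a rational zero-sum game in which, for most horizons, every optimal play spends almost none of its stages repeating cycles.
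\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the shape of the exactly optimal action sequence against a learning algorithm in a repeated game. A player who knows the opponent's algorithm faces a discrete optimal control problem, since each action both earns a payoff and changes what the opponent will do later. We take the opponent to be the Hedge algorithm \cite{FS,CBL}, the basic example of no-regret learning.

Most work on exploiting learners asks how much can be gained, or how hard the gain is to compute. Braverman et al.\ \cite{BMSW} and Deng et al.\ \cite{DSS} showed that mean-based learners can be exploited in auctions and in general-sum games. For zero-sum games, Assos, Dagan and Daskalakis \cite{ADD} solved the continuous-time problem and showed that discrete time can add a gain of order $\eta T$. Su and Vlatakis-Gkaragkounis \cite{SV1} extended such estimates to other regularizers. Hardness results for general-sum games are given in \cite{ADR,SV2}.

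Much less is known about the optimal sequence itself. Anagnostou and Lambrou \cite{AL} showed that an adversary who places one unit of loss on one action at each stage should act greedily, and so ends up rotating among the actions. Guo and Mu \cite{GM} solved rational $2\times2$ zero-sum games without dominant actions: for $\eta$ of order $T^{-1/2}$, the optimal play is periodic apart from $o(T)$ final stages. They conjectured that similar results hold with more actions, under suitable conditions on the losses. Guo, Mu and Yang \cite{GMY} proved eventual periodicity of the \emph{myopic} best response in rational $n\times n$ games with a unique interior equilibrium and a nonsingularity condition. We know of no corresponding theorem for the optimal play.

The main difficulty is that the state space is infinite. The argument of \cite{GMY} confines the myopic path to finitely many states. An optimal path may instead send some of Hedge's weights towards zero and never revisit a state. These tiny weights cannot be ignored, because they decide between action sequences that would otherwise tie.

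Our results are as follows.

First, periodicity holds in all rational games once the horizon is polynomially long. If $T\ge(BK/\eta)^{c}$, where $B$ bounds the integer losses and $c$ depends only on the number of Hedge's actions, then all but $T/K$ stages lie in intervals on which the system repeats a cycle at least $K$ times (Theorem \ref{thm:main}). This covers every fixed rate, and also the no-regret rates $\eta=T^{-\alpha}$ with small $\alpha>0$. For a fixed rate, the cycles can be given one common period that is bounded independently of $T$ (Theorem \ref{thm:common}).

Second, for no $\alpha\in(0,1/2]$ does the rate $\eta=\zeta T^{-\alpha}$ give periodicity in all rational games (Theorem \ref{thm:neg}). In particular, rationality alone does not extend the theorem of \cite{GM} at the standard rate. The cause is a phenomenon absent from $2\times2$ games: with three actions, the optimal play can consist of long runs and have a period of order $1/\eta$.

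\textbf{Paper Organization}: Section \ref{sec2} formulates the problem; Section \ref{sec3} develops a decomposition of the state space; Section \ref{sec4} proves periodicity; Section \ref{sec5} constructs the counterexamples; Section \ref{sec6} examines the assumptions; Section \ref{sec7} concludes.

\section{Problem Formulation}\label{sec2}

Player X has $n\ge2$ actions and player Y has $m$ actions. The entry $a_{ij}$ of the matrix $A$ is the loss of X and the payoff of Y. The game lasts $T$ stages. As in \cite{GM}, Y chooses pure actions $y_1,\dots,y_T$, and X uses Hedge with learning rate $\eta\in(0,1]$:
\[
x_{i,t}=\frac{\exp(-\eta\sum_{\tau<t}a_{iy_\tau})}{\sum_{i'}\exp(-\eta\sum_{\tau<t}a_{i'y_\tau})}.
\]
An \emph{optimal play} is a sequence that maximizes the cumulative expected payoff $\sum_t\sum_i x_{i,t}a_{iy_t}$.

Let $K\ge2$ be an integer. An interval $I$ of stages is a \emph{$K$-fold cycle with period $p$} if $|I|\ge Kp$ and
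\begin{equation}\label{eq:cycle}
y_t=y_{t'},\qquad \|x_t-x_{t'}\|_1\le\eta e^{-K}\qquad\text{whenever } t,t'\in I,\ t\equiv t' \pmod p .
\end{equation}
Thus Y repeats exactly, and X repeats up to an error much smaller than a step of size $\eta$. Some error must be allowed, since $x_t$ never repeats if X has a strictly dominated action. We ask two questions.

(i) Does the optimal play spend most of its stages in $K$-fold cycles?

(ii) How long must the horizon be, compared with $1/\eta$, for this to happen?

Sections \ref{sec3} and \ref{sec4} use two conventions.

First, $A$ has integer entries, and we put $B=2+2\max|a_{ij}|$. This covers rational games, because multiplying $A$ by a common denominator and dividing $\eta$ by it changes neither the strategies of X nor the optimal plays.

Second, ties are broken by dictionary order. The optimal play that comes first in this order is called the \emph{first optimal play}. Some rule is needed, since Y could alternate arbitrarily between two equal columns.

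\section{Method: Flats and Walls in the State Space}\label{sec3}

In this section we show that, inside any affine subspace, nearby states rank all short action sequences in the same way, except on polynomially many smaller affine subspaces.

Let $V=\{s\in\mathbb R^n:s_n=0\}$, with the maximum norm $\|\cdot\|$. A \emph{state} is an integer point of $V$, and a \emph{flat} is an affine subspace of $V$. A \emph{word} $u$ is a finite sequence of actions of Y. Its \emph{displacement} $d(u)$ is the sum of the vectors $(a_{ij}-a_{nj})_{i\le n}$ over its letters $j$, so $\|d(u)\|\le B|u|$. The state at stage $t$ is $s_t=d(y_1\cdots y_{t-1})$. With $q=e^{-\eta}$ we have
\[
x_t=x(s_t),\qquad x_i(s)=q^{s_i}\Big/\sum_{i'}q^{s_{i'}} .
\]
Let $\Pi(s,u)$ be the payoff from playing $u$ starting at state $s$. Two states are \emph{$N$-equivalent} if, for all words $u,v$ with $|u|=|v|\le N$, the difference $\Pi(\cdot,u)-\Pi(\cdot,v)$ has the same sign ($+$, $0$ or $-$) at both.

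\begin{lemma}\label{lem:segment}
Suppose two segments of the first optimal play start at $N$-equivalent states, have the same length, at most $N$, and have the same displacement. Then they are the same word.
\end{lemma}

\begin{proof}
Replacing a segment by a word of the same length and displacement does not change the payoff of any other stage. Hence a segment starting at $s$ is the first maximizer of $\Pi(s,\cdot)$ among such words. The set of maximizers is the same at $N$-equivalent states.
\end{proof}

There are exponentially many pairs of words to compare. The next lemma lets us treat them all at polynomial cost. It is a form of a lemma of Goemans, reported by Radzik \cite{Rad}, and we include a proof.

\begin{lemma}\label{lem:size}
Let $\xi\in\mathbb R^E$, $H\ge1$ and $Z=\{z\in\mathbb Z^E:\|z\|_1\le H\}$. There is a set $\Gamma$ of at most $E$ positive numbers such that every nonzero value $|\langle z,\xi\rangle|$, $z\in Z$, lies in $[\gamma,EH^E\gamma]$ for some $\gamma\in\Gamma$.
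\end{lemma}

\begin{proof}
For $i=1,\dots,E$, let $z_i$ minimize $|\langle z,\xi\rangle|$ over $Z\setminus\operatorname{span}(z_1,\dots,z_{i-1})$, and call the minimum $\gamma_i$. The $\gamma_i$ are nondecreasing. Given $0\ne z\in Z$, take the least $i$ with $z\in\operatorname{span}(z_1,\dots,z_i)$. Then $|\langle z,\xi\rangle|\ge\gamma_i$. By Cramer's rule and Hadamard's inequality, the coefficients of $z$ in this integer basis are at most $H^E$ in absolute value. So $|\langle z,\xi\rangle|\le EH^E\gamma_i$. Let $\Gamma$ consist of the positive $\gamma_i$.
\end{proof}

A state $s$ in a flat $\mathcal A$ is \emph{$N$-regular in $\mathcal A$} if every state $s'\in\mathcal A$ with $\|s'-s\|\le BN$ satisfies:

(R1) $s'$ is $N$-equivalent to $s$;

(R2) $\|x(s'+w)-x(s+w)\|_1\le\eta e^{-N}$ for all $w\in V$ with $\|w\|\le BN$.

\noindent Put $\omega=\eta^{-1}\ln(e/\eta)$.

\begin{lemma}\label{lem:wall}
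There is $c_1=c_1(n)$ with the following property. For every flat $\mathcal A$ and every $N\ge2$, the states of $\mathcal A$ that are not $N$-regular in $\mathcal A$ are covered by at most $(BN)^{c_1}\omega$ proper subflats of $\mathcal A$.
\end{lemma}

We fix such a cover and call its members the \emph{$N$-walls} of $\mathcal A$. The bound depends neither on the position and direction of $\mathcal A$ nor on arithmetic properties of $\eta$.

\begin{proof}
We may assume that $\mathcal A$ contains a state $s^0$.

\textbf{Condition (R1).} Let $|u|=|v|\le N$. The difference $\Pi(s,u)-\Pi(s,v)$ is a sum of at most $2N$ fractions with positive denominators. Multiplying by all the denominators gives an expression of the same sign,
\[
P(s)=\sum_{\nu,k}z_{\nu,k}\,q^{k+\langle\nu,s\rangle},\qquad \nu\in\mathbb Z_{\ge0}^n,\quad\|\nu\|_1\le2N,\quad k\in\mathbb Z,\quad |k|\le2BN^2 .
\]
The $z_{\nu,k}$ are integers with $\sum|z_{\nu,k}|\le H:=2NBn^{2N}$. The number $E$ of pairs $(\nu,k)$ is at most $(2N+1)^n(4BN^2+1)$.

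Let $\Phi$ be the set of distinct functions on $\mathcal A$ of the form $\varphi(s)=\langle\nu,s-s^0\rangle$. Then $|\Phi|\le E$, and on $\mathcal A$ we can collect terms:
\[
P(s)=\sum_{\varphi\in\Phi}C_\varphi\, q^{\varphi(s)} .
\]
Each $C_\varphi$ is an integer combination of the $E$ numbers $q^{k+\langle\nu,s^0\rangle}$, with coefficient vector of $\ell_1$-norm at most $H$. These $E$ numbers do not depend on $u,v$. Hence Lemma \ref{lem:size} gives one set $\Gamma$ that serves all pairs of words.

Put $\Lambda=\ln(E^2H^E)+4BN^2$. Exclude a state $s\in\mathcal A$ if
\[
\big|\eta(\varphi-\varphi')(s)-\ln(\gamma/\gamma')\big|\le\Lambda
\]
for some $\varphi\ne\varphi'$ in $\Phi$ and some $\gamma,\gamma'\in\Gamma$. The function $\varphi-\varphi'$ vanishes at $s^0$, so it is not constant on $\mathcal A$. It takes integer values at states. The excluded states therefore lie on at most $E^4(2\Lambda/\eta+1)$ proper subflats.

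If $s$ is not excluded, the absolute values of any two nonzero terms $C_\varphi q^{\varphi(s)}$ differ by a factor greater than $Ee^{4BN^2}$. Passing to $s'$ changes each $\varphi$ by at most $2BN^2$. So the same term exceeds every other term by a factor greater than $E$ at both $s$ and $s'$, unless all terms vanish. Thus $P(s)$ and $P(s')$ have the same sign.

\textbf{Condition (R2).} Put $\Lambda'=4BN+N+\ln(4n/\eta)$. Also exclude $s$ if $\eta|s_i-s_{i'}|\le\Lambda'$ for a pair $i,i'$ such that $s_i-s_{i'}$ is not constant on $\mathcal A$. This adds at most $n^2(2\Lambda'/\eta+1)$ proper subflats.

Suppose $s$ is not excluded. Let $s_{i_0}$ be its smallest coordinate, and let $I_0$ be the set of $i$ for which $s_i-s_{i_0}$ is constant on $\mathcal A$. For $i\notin I_0$ we have $\eta(s_i-s_{i_0})>\Lambda'$. Hence both $x(s+w)$ and $x(s'+w)$ put mass at most $ne^{4BN-\Lambda'}=\eta e^{-N}/4$ outside $I_0$. Their conditional distributions on $I_0$ coincide, and (R2) follows.

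Finally, $E$ and $\Lambda$ are bounded by powers of $BN$ whose exponents depend only on $n$. This gives the stated count.
\end{proof}

\section{Main Results I: Periodicity in Every Rational Game}\label{sec4}

In this section we answer question (i). We state the results first.

\begin{theorem}\label{thm:main}
For every $n$ there is a constant $c=c(n)$ with the following property. Let $A$ be any integer matrix with $n$ rows, let $\eta\in(0,1]$ and $K\ge2$, and put $M=(BK/\eta)^c$. If $T\ge M$, then all but at most $T/K$ stages of the first optimal play lie in $K$-fold cycles with periods at most $M$.
\end{theorem}

Taking $K=\lfloor T^{\alpha}/B\rfloor$ gives the following.

\begin{corollary}
Let $\alpha=1/(2c(n))$, and let $\eta=\eta(T)\in[T^{-\alpha},1]$. As $T\to\infty$, all but $O(T^{1-\alpha})$ stages of the first optimal play lie in cycles that are repeated $\Omega(T^{\alpha})$ times.
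\end{corollary}

For a fixed learning rate, one period suffices.

\begin{theorem}\label{thm:common}
Given $A$, $\eta$ and $K$, there is $P_0$ with the following property. For every $T\ge P_0$ there is $p\le P_0$ such that all but at most $T/K$ stages of the first optimal play lie in $K$-fold cycles with period $p$.
\end{theorem}

The proofs have two steps. We first show that most regular visits to a flat lie in cycles (Lemma \ref{lem:return}). The other visits lie on walls of lower dimension, to which the same lemma applies. The first step ends with an elementary fact on commuting words, for which see \cite{LS}.

\begin{lemma}\label{lem:return}
Let $\mathcal A$ be a flat, $\ell\ge1$ and $2\le K\le N\le T$. Let $S$ be the set of stages $t$ of the first optimal play for which $s_t$ is $N$-regular in $\mathcal A$. All but at most
\[
\frac T\ell+\frac{2KT(3B\ell)^n}{N}
\]
stages of $S$ lie in $K$-fold cycles with periods at most $\ell$.
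\end{lemma}

\begin{proof}
Cut the horizon into at most $2T/N$ windows of at most $N$ stages. By (R1), the states at the stages of $S$ in one window are $N$-equivalent. If $t\in S$ is not the last stage of $S$ in its window, let $u_t$ be the word played from $t$ up to, but not including, the next stage of $S$.

These segments are disjoint, so at most $T/\ell$ of them are longer than $\ell$. Sort the others into classes by window, length and displacement. Each window has at most $\ell(2B\ell+1)^{n-1}\le(3B\ell)^n$ classes. The classes with fewer than $K$ members, together with the last stage, account for at most $K(3B\ell)^n$ stages of $S$ per window. It remains to treat a class with at least $K$ members.

By Lemma \ref{lem:segment}, all segments in the class are the same word $u$. Let $I$ run from the beginning of the first to the end of the last. The play on $I$ has the form $uvu$, and $|I|\ge K|u|$. Its prefix $uv$ and its suffix $vu$ both begin at stages of $S$ in this window, and they have equal length and displacement. Lemma \ref{lem:segment} gives
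\[
uv=vu .
\]
This says that the actions on $I$ have period $|u|$.

Let $s$ be the state at the beginning of $I$, and let $t$ and $t'=t+j|u|$ belong to $I$. Then $s_{t'}-s_t=j\,d(u)$. Since $d(u)$ is a difference of two points of $\mathcal A$, the state $s'=s+j\,d(u)$ lies in $\mathcal A$. Condition (R2) with $w=s_t-s$ now gives \eqref{eq:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $\mathcal F_0=\{V\}$ and $W_0=1$. For $k=0,\dots,n-1$ put
\[
\ell_k=2nKW_k,\qquad N_k=4nK^2W_k(3B\ell_k)^n,\qquad W_{k+1}=\lceil W_k(BN_k)^{c_1}\omega\rceil,
\]
and let $\mathcal F_{k+1}$ consist of the $N_k$-walls of the members of $\mathcal F_k$. Then $|\mathcal F_k|\le W_k$. All these numbers are at most $(BK/\eta)^c$ for a suitable $c=c(n)$.

The members of $\mathcal F_k$ have dimension at most $n-1-k$, and a point has no walls. Hence every state is $N_k$-regular in some member of $\mathcal F_k$ for some $k\le n-1$. By Lemma \ref{lem:return}, the number of exceptional stages is at most
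\[
\sum_{k=0}^{n-1}W_k\left(\frac T{\ell_k}+\frac{2KT(3B\ell_k)^n}{N_k}\right)=\frac TK. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
Start with $\mathcal G_0=\{V\}$. For $0\le k<2nK$ put
\[
\ell_k=4K|\mathcal G_k|,\qquad K_k=K\cdot\ell_k!,\qquad N_k=8KK_k|\mathcal G_k|(3B\ell_k)^n,
\]
and obtain $\mathcal G_{k+1}$ by adding to $\mathcal G_k$ the $N_k$-walls of all its members. None of this depends on $T$. Let $P_0=\max_kN_k$.

Let $\delta_k(t)$ be the least dimension of a member of $\mathcal G_k$ containing $s_t$. As $k$ grows, $\delta_k(t)$ never increases, so it drops at most $n-1$ times. Hence, for some $k<2nK$, we have $\delta_{k+1}(t)=\delta_k(t)$ for all but at most $T/(2K)$ stages. Whenever this equality holds, $s_t$ is $N_k$-regular in a member of $\mathcal G_k$ of dimension $\delta_k(t)$.

Apply Lemma \ref{lem:return} to each member of $\mathcal G_k$, with parameters $\ell_k,K_k,N_k$. Apart from at most $T/(2K)$ further exceptions, each stage lies in a $K_k$-fold cycle with period at most $\ell_k$. Such an interval is also a $K$-fold cycle with period $p=\ell_k!$.
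\end{proof}

\section{Main Results II: Failure of Periodicity at Polynomial Rates}\label{sec5}

In this section we turn to question (ii) and show that arbitrarily high powers of $1/\eta$ are needed.

\begin{theorem}\label{thm:neg}
Let $0<\alpha\le1/2$, $\zeta>0$ and $0<\varepsilon<1$. There are a zero-sum game with rational losses in $[0,1]$, an integer $K$, and a set of horizons of lower density at least $1-\varepsilon$ with the following property. For $T$ in this set and $\eta=\zeta T^{-\alpha}$, in every optimal play,

(i) at most $\varepsilon T$ stages lie in $K$-fold cycles;

(ii) the action sequence has no period $p\le T/K$ on any interval of at least $\varepsilon T$ stages.

\noindent The numbers of rows and columns depend only on $\alpha$.
\end{theorem}

\begin{remark}
Since $n$ does not depend on $\zeta$, the theorem applies to the standard rate $\eta=\sqrt{8\ln n/T}$. It also shows that the exponent $c(n)$ in Theorem \ref{thm:main} cannot be bounded independently of $n$.
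\end{remark}

We first build a game in which Y has three actions and rewrite its payoff (Lemmas \ref{lem:shape} and \ref{lem:score}). We then confine its optimal paths (Lemma \ref{lem:confine}) and show that they follow triangles with about $9a^*/\eta$ stages, where $a^*>0$ is a constant (Proposition \ref{prop:triangle}). Finally, we play several copies at once, with nearly coprime periods.

\subsection{The Triangle Game}

The actions of Y are $j\in\mathbb Z/3\mathbb Z$. Put $\beta_{ij}=0,-1,+1$ for $i=j,\,j+1,\,j+2$ respectively. An action of X is an array of bits $\xi_{il}\in\{0,1\}$, with $i\in\mathbb Z/3\mathbb Z$ and $l=1,2,3$. Its loss against $j$ is $-\sum_{i,l}\xi_{il}\beta_{ij}\in[-3,3]$. Each such row is listed a number of times proportional to $\prod_{i,l}\rho_l^{\xi_{il}}$. Here $(\rho_1,\rho_2,\rho_3)=(\rho,\rho,\rho/2)$, and $\rho$ is a positive rational number chosen below.

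Define the \emph{position} at stage $t$ by $\theta_i=\eta\sum_{\tau<t}\beta_{iy_\tau}$. Thus $\theta_0+\theta_1+\theta_2=0$. Action $j$ leaves $\theta_j$ fixed, lowers $\theta_{j+1}$ by $\eta$ and raises $\theta_{j+2}$ by $\eta$. Under Hedge the bits are independent, and $\sum_l\xi_{il}$ has mean $F(\theta_i)$, where
\[
F(u)=2\sigma(u+\ln\rho)+\sigma(u+\ln(\rho/2)),\qquad\sigma(u)=\frac1{1+e^{-u}} .
\]
So action $j$ earns $F(\theta_{j+1})-F(\theta_{j+2})$.

We need the shape of $f=F'$. Put $g=\sigma'$ and $f_0(u)=2g(u)+g(u-\ln2)$, so that $f(u)=f_0(u+\ln\rho)$. The function $g$ is even and decreases on $[0,\infty)$, and
\[
g''=g(1-6g),\qquad g'''=g'(1-12g),\qquad g(\ln2)=\tfrac29>\tfrac16 .
\]
Hence $f_0'>0$ on $(-\infty,0]$, $f_0''<0$ on $[0,\ln2]$, and $f_0'<0$ on $[\ln2,\infty)$. Since $f_0'(\frac12\ln2)<0$, the unique critical point $u_0$ lies in $(0,\frac12\ln2)$. Using $g'(u_0-\ln2)=-2g'(u_0)$ we get
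\[
f_0'''(u_0)=-24g'(u_0)\,[g(u_0)-g(u_0-\ln2)]>0 .
\]
Thus $f'>0$ to the left of $\mu=u_0-\ln\rho$ and $f'<0$ to its right. The numbers $\gamma=-f''(\mu)/2$ and $\kappa=f'''(\mu)/6$ are positive and independent of $\rho$. By the choice of $\rho$ we can make $\mu$ positive and as small as we wish.

Let $\bar f(a)=\int_0^1f((3v-1)a)\,dv$, so that $3a\bar f(a)=F(2a)-F(-a)$. Define
\begin{align*}
D(a,b)&=F(2a)+F(2b)-2F(a+b)-2(b-a)\big(\bar f(b)-\bar f(a)\big),\\
G(a,b)&=\partial_bD(a,b)=2\big[f(2b)-f(a+b)-\bar f(b)+\bar f(a)-(b-a)\bar f'(b)\big],\\
h(a,b)&=2\bar f(a)-G(a,b).
\end{align*}

\begin{lemma}\label{lem:shape}
If $\mu>0$ is small enough, then $\bar f''<0$ on $[-3\mu,3\mu]$, and $\bar f$ attains its maximum there at a point $a^*\in(\mu/4,\mu/2)$. Moreover, there is $c_0>0$ such that, for $-3\mu\le a\le b\le3\mu$,

(i) $h(a,b)\le2\bar f(a)$ if $a\ge\mu/4$;

(ii) $h(a,b)\le2\bar f(a^*)-c_0[(a-a^*)^2+(b-a^*)^2]$.
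\end{lemma}

\begin{proof}
Write $f(u)=f(\mu)-\gamma(u-\mu)^2+\kappa(u-\mu)^3+\varrho(u)$, where $\varrho'=O(\mu^3)$ and $\varrho''=O(\mu^2)$ on $[-6\mu,6\mu]$. Averaging gives
\[
\bar f'(a)=-\gamma(2a-\mu)+O(\mu^2),\qquad\bar f''(a)=-2\gamma+O(\mu)\qquad(|a|\le3\mu).
\]
So $\bar f$ is strongly concave there, and $a^*=\mu/2+O(\mu^2)$.

The expression $G$ is linear in $f$. For the functions $1,u,u^2,u^3$, the averages $\bar f(a)$ are $1,\,a/2,\,a^2,\,5a^3/4$. Substitution shows that $G=0$ for the first three and $G=\frac12(b-a)(8b^2+11ab-a^2)$ for the last. Therefore
\begin{equation}\label{eq:G}
G(a,b)=(b-a)\left[\frac\kappa2(8b^2+11ab-a^2)+O(\mu^3)\right].
\end{equation}
For $b\ge a\ge\mu/4$, the bracket is at least $9\kappa\mu^2/16-O(\mu^3)>0$. This proves (i). Together with strong concavity, it also proves (ii) in this range. For $a<\mu/4$ we have $h(a,b)\le2\bar f(a^*)-\gamma\mu^2/8+O(\mu^3)$, which proves (ii) in the remaining range.

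Finally, divide \eqref{eq:G} by $b-a$, take $a=a^*$ and let $b\downarrow a^*$. Since $\bar f'(a^*)=0$, we obtain $2f'(2a^*)>0$. Hence $2a^*<\mu$.
\end{proof}

We now fix $\rho$ so that Lemma \ref{lem:shape} holds, and take $\eta$ small. Regard each stage as lasting time $\eta$, during which $\theta$ moves with constant velocity. While action $j$ is played, call $a=-\theta_j$ the \emph{level}, and put $b=-\min_i\theta_i\ge a$. The \emph{score} of a path is
\[
\int\big(f(\theta_{j+1})+f(\theta_{j+2})\big)\,d\tau ,
\]
that is, the sum of the total variations of the three functions $F(\theta_i)$. The next lemma corrects the payoff by a potential, a standard device in Aubry--Mather theory \cite{Ban}.

\begin{lemma}\label{lem:score}
Among paths with the same endpoints and the same number of stages, maximizing the payoff, maximizing the score and maximizing $\int h(a,b)\,d\tau$ are equivalent. The payoff of a closed path is half its score.
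\end{lemma}

\begin{proof}
Define $\Psi$ on $\eta\mathbb Z$ by $\Psi(0)=0$ and $\Psi(u+\eta)-\Psi(u)=\frac12(F(u)+F(u+\eta))$. If a coordinate moves from $u$ to $u'=u\pm\eta$, its contribution to the payoff is
\[
\mp F(u)=\tfrac12|F(u')-F(u)|+\Psi(u)-\Psi(u').
\]
So the payoff is half the score plus a telescoping sum.

Next put
\[
U_j(\theta)=\int_{\theta_{j+1}}^{\theta_{j+2}}\big(\bar f(-\theta_j)-f(u)\big)\,du .
\]
Using $3a\bar f(a)=F(2a)-F(-a)$ and $\sum_i\theta_i=0$, we find $U_j-U_{j+1}=D(-\theta_j,-\theta_{j+1})$. The function $D$ is symmetric and vanishes on the diagonal. We therefore obtain a continuous function $U$ by setting $U=U_i$ wherever $\theta_i$ is a smallest coordinate.

Under action $j$ we have $\dot U_j=2\bar f(a)-f(\theta_{j+1})-f(\theta_{j+2})$. If $\theta_j$ is smallest, then $U=U_j$ and $G(a,b)=G(a,a)=0$. If $\theta_{j+1}$ is smallest, then $U=U_j-D(a,b)$ and $\dot b=1$. If $\theta_{j+2}$ is smallest, then $U=U_j+D(a,b)$ and $\dot b=-1$. In every case
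\[
f(\theta_{j+1})+f(\theta_{j+2})+\dot U=h(a,b),
\]
and integration completes the proof.
\end{proof}

\subsection{Property of the Optimal Path}

A change of action from $j$ to $j+1$ is a \emph{forward corner}, and a change from $j+1$ to $j$ is a \emph{backward corner}. In both cases the \emph{pivot} is the value of $\theta_{j+2}$ at the corner. We begin by exchanging two adjacent actions, as Guo and Mu \cite{GM} do for $2\times2$ games.

\begin{lemma}\label{lem:confine}
In an optimal play, every backward corner has pivot greater than $\mu-2\eta$. The position stays in $[-3\mu,3\mu]^3$, except possibly during the last $O(1/\eta)$ stages.
\end{lemma}

\begin{proof}
At a forward corner with pivot $w$, the coordinate $\theta_{j+2}$ crosses $[w-\eta,w]$ twice. If the two actions are exchanged, it crosses $[w-2\eta,w-\eta]$ twice instead, and the rest of the score is unchanged. Since $f$ decreases beyond $\mu$, optimality forces $w<\mu+2\eta$. At a backward corner the exchange replaces $[w,w+\eta]$ by $[w+\eta,w+2\eta]$, which forces $w>\mu-2\eta$.

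Consider the first stage, if any, after which some coordinate is at least $\mu+2\eta$. Up to that moment all coordinates are at most $\mu+3\eta$, and hence at least $-3\mu$. By cyclic symmetry, suppose that the coordinate is $\theta_2$, which has just been raised by action $0$.

We claim that action $1$ is never played again. Otherwise, $\theta_2\ge\mu+2\eta$ until its next use. The corner at that use cannot be the forward corner $0\to1$, whose pivot is $\theta_2$. So it is the backward corner $2\to1$, and $\theta_0>\mu-2\eta$ there. The preceding run of action $2$ began at a backward corner $0\to2$, where $\theta_1>\mu-2\eta$, and action $2$ raises $\theta_1$. Thus all three coordinates are positive at the corner $2\to1$, although their sum is zero.

It follows that each of the remaining $L$ stages increases $\theta_2-\theta_0$ by $\eta$. Let $\psi'=F$, so that $\psi(u)=3\max(u,0)+O(1)$. The payoff of a stage is the decrease of $\eta^{-1}\sum_i\psi(\theta_i)$ plus $O(\eta)$. Since $\sum_i\max(\theta_i,0)\ge(\theta_2-\theta_0)/2$, the remaining stages earn at most $-\frac32L+O(\eta L)+O(1/\eta)$. Repeating $0,1,2$ instead earns at least $-6$, because closed paths have nonnegative payoff. Hence $L=O(1/\eta)$.
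\end{proof}

Fix a closed interval $J\subset(\mu/4,\mu/2)$ with $a^*$ in its interior. A list $a_0,\dots,a_{R+1}\in J\cap\eta\mathbb Z$ and an initial action define a \emph{spiral}, a path of $R$ runs of constant action joined by forward corners. Run $\nu$ has level $a_\nu$. It raises one coordinate from $-a_{\nu-1}$ to $a_\nu+a_{\nu+1}$ and lowers another from $a_{\nu-1}+a_\nu$ to $-a_{\nu+1}$. For $R\ge2$, up to terms that depend only on $a_0,a_1,a_R,a_{R+1}$,
\begin{equation}\label{eq:spiral}
\text{duration}=3\sum_{\nu=2}^{R-1}a_\nu,\qquad
\text{score}=2\sum_{\nu=1}^{R-1}F(a_\nu+a_{\nu+1})-2\sum_{\nu=2}^{R-1}F(-a_\nu).
\end{equation}
If all levels equal $k\eta$, the spiral goes round a triangle $\mathcal C_k$. This triangle has $9k$ distinct positions, and its action sequence $0^{3k}1^{3k}2^{3k}\cdots$ has least period $9k$.

\begin{proposition}\label{prop:triangle}
For all $\varepsilon\in(0,1)$ and $\chi>0$ there is an integer $Z$ with the following property. If $\eta\le1/Z$ and $T\ge\chi\eta^{-2}$, then in every optimal play of the triangle game, all but $\varepsilon T$ stages are covered by at most $Z$ intervals, on each of which the path follows a triangle $\mathcal C_k$ with $|k-a^*/\eta|\le Z$.
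\end{proposition}

\begin{proof}
Implied constants may depend on $\varepsilon$ and $\chi$. Let $k_0\eta$ maximize $\bar f$ on $J\cap\eta\mathbb Z$, so that $|k_0\eta-a^*|\le\eta$. Define the \emph{cost} of a path as $\int(2\bar f(k_0\eta)-h(a,b))\,d\tau$. By Lemma \ref{lem:score}, each segment of an optimal play has least cost for its endpoints and length. By Lemma \ref{lem:shape}, along any path in $[-3\mu,3\mu]^3$ the integrand is nonnegative and is at least
\begin{equation}\label{eq:cost}
c_0[(a-a^*)^2+(b-a^*)^2]-O(\eta^2).
\end{equation}
Here nonnegativity follows from part (i) when $a\in J$, and from part (ii) otherwise.

Motion along $\mathcal C_{k_0}$ costs nothing. If $a_{\nu-1},a_\nu,a_{\nu+1}$ are within $\Delta$ of $a^*$, then run $\nu$ of a spiral costs $O(\Delta^2)$. Indeed, $\bar f(k_0\eta)-\bar f(a_\nu)=O(\Delta^2)$, while $b>a$ holds only for a time $O(\Delta)$, during which $G=O(\Delta)$. We also note that paths with the same endpoints have numbers of stages congruent modulo $3$.

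Discard the final stages allowed by Lemma \ref{lem:confine}.

\textbf{Step 1: the remaining path costs $O(1)$.} Any two positions in $[-3\mu,3\mu]^3$ can be joined in $O(1/\eta)$ stages, at cost $O(1)$. So a competing path can go to $\mathcal C_{k_0}$, make as many circuits as time permits, and go to the required endpoint. Its length is then corrected by $O(1/\eta)$ copies of the word $012$, again at cost $O(1)$.

\textbf{Step 2: a long middle part costs $O(\eta)$.} Among the first $\varepsilon T/8$ stages there is one of cost $O(1/T)=O(\eta^2)$. By \eqref{eq:cost}, both $a$ and $b$ are $a^*+O(\sqrt\eta)$ throughout this stage. Let $u$ be its level and $u'$ the largest value of $b$ in it. Then the stage belongs to the run defined by the levels $u',u,u'$. In the same way choose a stage among the last $\varepsilon T/8$, with levels $v',v,v'$. Call the path between the two chosen stages the \emph{middle part}.

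Compare it with the spiral whose list of levels is
\[
u',u,u',\ \underbrace{k_0\eta,\dots,k_0\eta}_{S\text{ times}},\ v',v,v'.
\]
Choose the initial action and the residue of $S$ modulo $3$ so that the first and last runs contain the two chosen stages, and cut the spiral at those stages. Take $S$ as large as possible without exceeding the length of the middle part. Then $S=\Omega(\eta T)=\Omega(1/\eta)$, and the shortfall is a multiple of $3$ smaller than $9k_0$.

By \eqref{eq:spiral}, raising one of the $S$ levels by $\eta$ adds three stages. We can therefore remove the shortfall by raising fewer than $3k_0$ levels by $O(\eta)$ each. In the resulting path, $O(1)$ runs cost $O(\eta)$ each, $O(1/\eta)$ runs cost $O(\eta^2)$ each, and the others cost nothing. Hence the middle part costs $O(\eta)$.

\textbf{Step 3: the middle part consists of $O(1)$ spirals.} By \eqref{eq:cost} and Step 2, only $O(1)$ of its stages have level outside $J$. Likewise, for a large constant $Z_0$, the number of its stages with $|a-a^*|>Z_0\eta$ is $O(\eta^{-2}/Z_0^2)\le\varepsilon T/4$.

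Removing the stages with level outside $J$ leaves $O(1)$ intervals. Inside them every pivot is a sum of two levels in $J$, so it is smaller than $\mu-2\eta$. By Lemma \ref{lem:confine}, every corner there is forward. Each run has $O(1/\eta)$ stages. After its first and last runs are discarded, each interval is therefore a spiral or is empty.

\textbf{Step 4: in each spiral, the runs of a given level form at most three blocks.} We use a segment reversal, as in Supnick's work on the travelling salesman problem \cite{Sup}. Suppose that $1\le\nu<\nu'\le R-1$ and $a_\nu=a_{\nu'}=a$, and that $a_{\nu+1},a_{\nu'+1}$ are both greater than $a$ or both less than $a$. Reverse the order of $a_{\nu+1},\dots,a_{\nu'}$. The endpoints and the duration are unchanged. By \eqref{eq:spiral}, the score changes by
\[
2\big[F(2a)+F(a_{\nu+1}+a_{\nu'+1})-F(a+a_{\nu+1})-F(a+a_{\nu'+1})\big].
\]
This is positive, since $F$ is strictly convex below $\mu$, and this contradicts optimality. So the sequence $a_1,\dots,a_R$ leaves each level at most once upwards and at most once downwards.

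Keep the $O(Z_0)$ blocks whose level is within $Z_0\eta$ of $a^*$, and discard the first and last run of each. What remains of each block follows a triangle. Altogether we have lost at most $\varepsilon T/2+O(Z_0/\eta)$ stages, which is at most $\varepsilon T$ for small $\eta$. Taking $Z$ large completes the proof.
\end{proof}

\subsection{Combining Several Triangle Games}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $r=\lfloor1/\alpha\rfloor+1$. Take $Z$ from Proposition \ref{prop:triangle}, applied with $\varepsilon/(4r)$ in place of $\varepsilon$ and with $\chi=(\zeta/(12r))^2$. Choose an integer $Q\ge2r^2Z/\varepsilon$ so large that $[Q,2Q]$ contains distinct primes $p_1,\dots,p_r$. Put
\[
\lambda_i=\frac{p_i}{12rQ}\in\Big[\frac1{12r},\frac1{6r}\Big].
\]

In our game, each player chooses an action in each of $r$ copies of the triangle game. The loss is $\frac12$ plus the sum over $i$ of $\lambda_i$ times the loss in copy $i$. It is rational and lies in $[0,1]$. Hedge's strategy is a product distribution whose $i$th factor is Hedge in copy $i$ with rate $\lambda_i\eta$. Hence a play is optimal exactly when it is optimal in every copy.

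Since $\alpha\le1/2$, we have $T\ge\chi(\lambda_i\eta)^{-2}$. So for large $T$, Proposition \ref{prop:triangle} applies to every copy. Intersecting the resulting intervals, we cover all but $\varepsilon T/4$ stages by at most $Z^r$ \emph{good intervals}. On each of them, copy $i$ follows a triangle $\mathcal C_{k_i}$ with
\[
|p_ik_i-X_T|\le2QZ,\qquad X_T=12rQa^*T^\alpha/\zeta .
\]

Call $T$ \emph{admissible} if, for all $i<j$, the number $X_T$ is at distance greater than $2QZ$ from every multiple of $p_ip_j$. For $C\ne0$ and $0<\alpha<1$, the sequence $(CT^\alpha)_{T\ge1}$ is uniformly distributed modulo $1$ (Fej\'er's theorem; see \cite[Chapter 1]{KN}). So the inadmissible horizons have upper density at most $\binom r2\cdot4QZ/Q^2\le\varepsilon$.

Let $T$ be admissible and large. Then $p_ik_i\ne p_jk_j$ for $i\ne j$, since a common value would be a multiple of $p_ip_j$. Hence $\gcd(k_i,k_j)\le|p_ik_i-p_jk_j|\le4QZ$, and
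\begin{equation}\label{eq:lcm}
\operatorname{lcm}(k_1,\dots,k_r)\ge\frac{\prod_ik_i}{\prod_{i<j}\gcd(k_i,k_j)}=\Omega(T^{r\alpha})>T .
\end{equation}
Thus, at two distinct stages $t,t'$ of one good interval, some coordinate $\theta$ of some copy differs by at least $\eta/(12r)$. The number $F(\theta)$ is the mean, under Hedge's strategy, of a quantity in $[0,3]$, and $F'$ is bounded away from zero on $[-3\mu,3\mu]$. So $\|x_t-x_{t'}\|_1\ge c_2\eta$ for a constant $c_2>0$. Choose $K\ge4Z^r/\varepsilon$ with $e^{-K}<c_2$.

(i) In a $K$-fold cycle, each residue class modulo the period has at least $K$ stages, and at most one of them lies in each good interval. So at least half the stages of the cycle lie outside the good intervals. The union of all $K$-fold cycles is covered by a subfamily in which no stage occurs more than twice. Its size is therefore at most $4\cdot\varepsilon T/4$.

(ii) Suppose the actions have period $p\le T/K$ on an interval of at least $\varepsilon T$ stages. That interval meets some good interval in at least $3\varepsilon T/(4Z^r)\ge3T/K\ge p+9\max_ik_i$ stages. For each $i$, the action sequence of $\mathcal C_{k_i}$ then agrees with its shift by $p$ over a full period. So $9k_i$ divides $p$ for all $i$, contrary to \eqref{eq:lcm}.
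\end{proof}

\section{Some Discussions on Assumptions}\label{sec6}

\subsection{If the Game Is Not Zero-Sum}

Let X run Hedge on the integer loss matrix $A$, and let Y have an arbitrary real payoff matrix. Theorems \ref{thm:main} and \ref{thm:common} remain true, with $B$ replaced by $\max(B,m)$. Only the proof of Lemma \ref{lem:wall} changes. Each $C_\varphi$ is now an integer combination of the $nmE$ products of a number $q^{k+\langle\nu,s^0\rangle}$ with a payoff entry. We apply Lemma \ref{lem:size} to these products and use $nmE$ in place of $E$.

\subsection{If Player X Has Two Actions}

For $n=2$ the required horizon is nearly linear in $1/\eta$. In particular, periodicity holds at the standard rate in every rational $2\times m$ game. This includes games in which Y has a dominant action, a case left open in \cite{GM}. The proof adapts the exchange argument of Eisenbrand and Shmonin \cite{ES}.

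\begin{proposition}
There is an absolute constant $c$ such that, if $A$ is an integer matrix with two rows and $T\ge(BK)^c\,\omega\log_2(T+1)$, then all but at most $T/K$ stages of the first optimal play lie in $K$-fold cycles.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:return} to the line $V$ with $\ell=4K$ and $N=8K^2(3B\ell)^2$. At most $T/(2K)$ stages with regular states are exceptional. There are at most $(BN)^{c_1}\omega$ other states. It suffices to show that at most $1+K\log_2(T+1)$ visits to any one state are exceptional.

Call the words between consecutive visits to this state \emph{loops}. No loop is a proper prefix of another, and permuting the loops preserves the payoff. So in the first optimal play they occur in dictionary order.

Suppose that two disjoint nonempty sets of distinct loops have the same total length. We may delete one copy of each loop in either set and add one copy of each loop in the other. These two exchanges change the payoff by opposite amounts, so both preserve optimality. One of them adds a copy of the earliest loop involved. After sorting, it gives an earlier optimal play, a contradiction.

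The lengths of the distinct loops therefore have distinct subset sums, all at most $T$. So there are at most $\log_2(T+1)$ distinct loops. The copies of each are consecutive, and they form a $K$-fold cycle if there are at least $K$ of them.
\end{proof}

\subsection{If a Single Cycle Is Required}

In \cite{GM}, one cycle covers all but $o(T)$ stages. Theorems \ref{thm:main} and \ref{thm:common} allow several cycles, and the following zero-sum example shows that they must. It uses the potential identity of \cite{ADD,SV1}.

\begin{example}
Let $\eta=1/20$. The rows are the vectors $(\xi_0,\dots,\xi_{40})\in\{\pm1\}^{41}$. The loss is $20\xi_0+2\sum_{i\ge1}\xi_i$ against action $L$, and $-20\xi_0-\sum_{i\ge1}\xi_i$ against action $R$.

Suppose a sign $\xi_i$ has accumulated coefficient $z$ and now receives coefficient $\beta$. With $\psi(z)=\eta^{-1}\ln\cosh\eta z=|z|+O(1)$, its contribution to the payoff is
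\[
-\beta\tanh\eta z=\psi(z)-\psi(z+\beta)+\delta,
\]
where $0\le\delta\le\eta\beta^2/2$, and $\delta\to0$ as $|z|\to\infty$.

Consider plays that have a period $o(T)$ on an interval of $T-o(T)$ stages. Pass to a subsequence on which the frequency of $L$ tends to $y$. If $y\ne1/2$, the accumulated coefficient of $\xi_0$ tends to infinity in absolute value outside $o(T)$ stages. So the upper limit of the average payoff is at most
\[
-20|2y-1|-40|3y-1|+4+10\cdot\mathbf 1_{\{y=1/2\}}\le-\tfrac83 .
\]
On the other hand, playing $LR$ repeated $\lfloor T/3\rfloor$ times and then only $R$ earns at least $\frac{20}3(\tanh1-1)T-O(1)$, which exceeds $-1.6\,T$ for large $T$. Hence plays with a single cycle fall short of the optimum by $\Omega(T)$.
\end{example}

\section{Conclusion and Future Work}\label{sec7}

We have shown that periodicity of the optimal play against Hedge holds, in a piecewise form, in all rational games once the horizon is a large enough power of $1/\eta$. We have also shown that no fixed power suffices for all games, so that periodicity can fail at the standard learning rate.

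Several questions remain. Our exponent $c(n)$ is large, and its true growth is unknown. The games in Theorem \ref{thm:neg} have repeated rows and a product structure, so periodicity at the standard rate may still hold under a nondegeneracy condition. The proof of Theorem \ref{thm:main} does not identify the cycles, and it would be useful to find them without solving the full dynamic program. Finally, Lemma \ref{lem:wall} uses both integer states and a constant rate, so irrational losses and time-varying rates need further ideas.

\end{document}
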